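# The Density of Pushdown Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a linear-time property is the limit, as $n$ grows, of the fraction of lassos of length $n$ that satisfy it. Finkbeiner and Torfah showed that every ω-regular property has a density. We extend this theorem to all ω-visibly pushdown properties. Their density is an algebraic number given by an explicit formula. When the alphabet has as many calls as returns, it can differ from the probability that a random infinite word is a model: it is the mean of the two one-sided limits of that probability under a vanishing bias between calls and returns. We determine the complexity of deciding whether this density is 0 or 1. We also prove convergence for deterministic pushdown automata that are non-critical, meaning that long stack excursions are exponentially unlikely. Convergence does not extend to all ω-context-free properties: we construct one, over two letters, that has no density.

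## 1 Introduction

If a specification speaks about the calls and returns of a recursive program, what fraction of all lassos satisfy it? A lasso $(u,v)$ represents the infinite word $uv^\omega$. Finkbeiner and Torfah [11] introduced the *density function* $r_\varphi(n)$, the fraction of lassos of length $n$ that represent models of a property $\varphi$, and called its limit $r^\infty_\varphi$ the *density*. Their main theorem is that the density exists and is computable when $\varphi$ is ω-regular. Requirements such as "every call returns" are not ω-regular, and in this paper we study the density of properties that need a stack.

A stack changes the problem. A finite automaton treats a long random lasso like a random infinite word, so the density of an ω-regular property equals its uniform measure $\mu(\varphi)$. Now take an alphabet with one call, one return and one internal letter. In a random infinite word, every call is almost surely matched. In a random lasso, the loop has more calls than returns about half of the time, and this surplus is repeated forever. The property "every call returns" therefore has measure $1$ and density $\frac12$.

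Our main result is that **every ω-visibly pushdown property has a density** (Theorem 3). This class strictly contains the ω-regular properties and includes all properties definable in the logic CaRet [1,2]. If the alphabet has different numbers of calls and returns, the density is $\mu(\varphi)$. If the numbers are equal and nonzero, then

$$r^\infty_\varphi=\tfrac12\Big(\lim_{\varepsilon\uparrow0}\mu_\varepsilon(\varphi)+\lim_{\varepsilon\downarrow0}\mu_\varepsilon(\varphi)\Big),$$

where $\mu_\varepsilon$ multiplies the probability of each call by $1+\varepsilon$ and that of each return by $1-\varepsilon$ (Theorem 4). The density is always algebraic and, unlike in the ω-regular case, can be irrational. Table 1 lists the complexity results.

**Table 1.** Density problems for visibly pushdown automata.

| | deterministic stair-parity | nondeterministic Büchi |
|---|---|---|
| comparing $r^\infty_\varphi$ with a rational | in PSPACE | in EXPSPACE |
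| $r^\infty_\varphi>0$ | P-complete | EXPTIME-complete |
| $r^\infty_\varphi<1$ | P-complete | EXPTIME-complete |

Two further results concern automata whose stack operations are not dictated by the input. For non-critical deterministic pushdown automata, the density exists and equals the measure (Theorem 2). For nondeterministic pushdown automata it need not exist (Theorem 1). This places non-convergence, shown in [11] for general linear-time properties, inside the ω-context-free class.

**Related work.** The closest work is [11], and we know of no extension of its convergence theorem to pushdown properties. For finite words, densities of regular languages can be computed using Markov chains [4], whereas existence of the density is undecidable for context-free languages [13]. Block Gorman and Perrin [3] study regular languages under converging sequences of measures. Eickmeyer and Schindling [8] study sparseness of regular languages of trees and infinite words.

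The *measure* of pushdown properties has been studied through probabilistic pushdown automata [9,10]. Winkler, Gehnen and Katoen [19] treat ω-visibly pushdown specifications by combining the determinization of [15] with the step Markov chain of [9]. Pontiggia, Bartocci and Chiari [17] treat operator precedence specifications. Our use of steps and of polynomial equations follows this line of work, which does not count lassos. We also borrow two probabilistic ideas. The flattening in Lemma 5 is a discrete form of Pitman's $2M-X$ theorem [16], and Lemma 2 uses the reversibility of the preemptive last-come-first-served queue [12].

## 2 Preliminaries

**Properties and lassos.** A *property* over a finite alphabet $\Sigma$ is a set $\varphi\subseteq\Sigma^\omega$. A *lasso* of length $n$ is a pair $(u,v)\in\Sigma^*\times\Sigma^+$ with $|uv|=n$. The *weight* of a finite word is $\mathrm{wt}(x)=|\Sigma|^{-|x|}$, and the weight of a set of words is the sum of their weights. We write $X$ for an infinite word with independent uniform letters, and $\mu(\varphi)=\Pr[X\in\varphi]$. A property is *ω-context-free* if it is a finite union of sets $K_1K_2^\omega$ with $K_1,K_2$ context-free [7].

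**Pushdown automata.** A *deterministic pushdown automaton* has a finite state set $Q$, an initial state $q_0$, a coloring $\mathrm{col}:Q\to\mathbb N$, and a stack whose bottom symbol $\bot$ is never removed. The *head* of a configuration consists of its state and top symbol. Each head has either one ε-move or one move for every letter. A move changes the state and replaces the top symbol by at most two symbols. We assume that no infinite sequence of ε-moves is reachable, and we consider only heads of reachable configurations.

A configuration in an infinite run is a *step* if no later configuration has a lower stack. Every run has infinitely many steps. We use *stair-parity* acceptance: the highest color that occurs at infinitely many steps must be even. Adding 1 to all colors complements the property. An ordinary parity condition can be converted into a stair-parity condition without changing stack heights. Each stack level records the highest color seen since its creation, and passes it to the state and to the level below when it is removed.

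**Visibly pushdown automata.** Here $\Sigma$ is partitioned into calls $\Sigma_c$, returns $\Sigma_r$ and internal letters $\Sigma_i$. A *visibly pushdown automaton* (VPA) has no ε-moves. It pushes one symbol on a call, pops one on a return unless the top symbol is $\bot$, and leaves the stack unchanged on an internal letter. It inspects the top symbol only on returns. For a VPA we do not count $\bot$ as part of the stack.

A property is *ω-visibly pushdown* if a nondeterministic Büchi VPA accepts it. Every such automaton can be converted in exponential time into an equivalent deterministic stair-parity VPA [15, Theorem 1].

**Markov chains.** For a finite stochastic matrix $P$, let $\Pi=\lim_N\frac1N\sum_{i<N}P^i$. We use the following standard facts (see, e.g., [18]).

- We have $P\Pi=\Pi P=\Pi$, and every vector $\Pi g$ is constant on each terminal strongly connected component (SCC).
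- If $\alpha$ is the indicator vector of a union of terminal SCCs, then $P^j\alpha\to\Pi\alpha$. The limit is the vector of probabilities of reaching that union.
- Among matrices with the same zero entries, $\Pi$ depends continuously on $P$.
- Every vector $g$ satisfies
$$g=\Pi g+(I-P)y,\qquad\text{where } y=(I-P+\Pi)^{-1}g.\tag{1}$$

## 3 The Density of Context-free Properties

**Definition 1 (Density [11]).** The density function of $\varphi$ is
$$r_\varphi(n)=\frac{|\{(u,v)\in\Sigma^*\times\Sigma^+ : |uv|=n,\ uv^\omega\in\varphi\}|}{n\,|\Sigma|^n}.$$
Its limit, if there is one, is the density $r^\infty_\varphi$.

Let $uv$ be the prefix of $X$ of length $n$, split so that $|v|=m$. Then $r_\varphi(n)$ is the average of $\Pr[uv^\omega\in\varphi]$ over $m=1,\dots,n$. For fixed $m$, the words $u$ and $v$ are independent. Moreover, the factor of $uv^\omega$ at a given position and of a given length at most $m$ is uniformly distributed, because its letters come from distinct positions of $X$.

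In convergence proofs we may discard $O(\sqrt n)$ values of $m$. There we fix a split with $|u|,|v|\ge\sqrt n$, and all estimates are uniform over these splits. *With high probability* means with probability $1-o(1)$.

### 3.1 Asymptotic Density

We first show that an ω-context-free property need not have a density. The property describes a queue with infinitely many kinds of requests and total load exactly 1. A loop is likely to be served if every kind of request that occurs in it occurs often. It fails with constant probability at the lengths at which a new kind starts to appear.

Let $\Sigma=\{0,1\}$. Cutting a word after every occurrence of $10$ divides it into *tokens*, which are the words $0^i1^j10$ with $i,j\ge0$. The tokens of $X$ are independent, are distributed according to their weights, and have mean length 4.

Put $B=2^{80}$. For each level $k\ge1$, define the *request* $o_k=0^{81k}10$ and the *grant* $g_k=1^{80k}10$. Their weights are
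$$\lambda_k=\tfrac14(2B)^{-k}\quad\text{and}\quad\nu_k=\tfrac14B^{-k},\qquad\text{so that }\lambda_k/\nu_k=2^{-k}.$$
Let $K$ be the least language that contains the empty word and all tokens other than requests, is closed under concatenation, and contains $o_kzg_k$ for all $z\in K$ and $k\ge1$. It is context-free: the last clause is expressed by the rules $K\to Y10$ and $Y\to0^{81}Y1^{80}\mid0^{81}10K1^{80}$. Our property is
$$\psi=\Sigma^*\,10\,K^\omega.$$

The *greedy stack* processes tokens as follows. On $o_k$ it pushes $k$. On $g_k$ it pops if the top entry is $k$. In all other cases it does nothing.

**Lemma 1.** *A sequence of tokens is in $K$ if and only if the greedy stack, started empty, is empty at its end.*

*Proof.* By induction on the definition of $K$, a word of $K$ turns any stack $\sigma$ into a bottom segment of $\sigma$. For $o_kzg_k$, the stack after $o_kz$ is either $\sigma k$, in which case $g_k$ restores $\sigma$, or already a bottom segment of $\sigma$. The other cases are immediate.

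Conversely, cut the sequence wherever the stack is empty. Each piece is a single token other than a request, or has the form $o_kzg_k$ with the bottom entry popped by the last token. During $z$, the part above this entry behaves as a greedy stack that starts and ends empty. By induction on the length, $z\in K$. ∎

The *$L$-queue* is the greedy stack that starts empty, reads independent random tokens, and ignores requests of level greater than $L$.

**Lemma 2.** *Let $L,M\ge1$.*

1. *The expected number of times $t<M$ at which the $L$-queue is empty is at most $2^{-L}M+8B^L$.*
2. *The probability that it is nonempty at all times $M\le t\le2M$ is at most $8(2B)^L/M$.*

*Proof.* Let $V_t$ be the sum of $1/\nu_k$ over the entries $k$ of the stack at time $t$. Pushes increase $V_t$ by $\sum_{k\le L}2^{-k}=1-2^{-L}$ in expectation. If the stack is nonempty, pops decrease it by 1 in expectation. Thus
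$$\mathbb E[V_{t+1}-V_t\mid\text{the first $t$ tokens}]=\mathbf 1[V_t=0]-2^{-L}.\tag{2}$$

The probability distribution $\pi(k_1\dots k_j)=2^{-L}2^{-k_1-\dots-k_j}$ on stacks satisfies $\pi(\sigma)\lambda_k=\pi(\sigma k)\nu_k$, so it is stationary. Run a second stack, drawn from $\pi$, on the same tokens. By induction on time, the first stack is always a top segment of the second. Hence
$$\mathbb EV_t\le\mathbb E_\pi V=2^L\sum_{k\le L}2^{-k}/\nu_k\le8B^L.$$

Summing (2) over $t<M$ gives the first claim. By (2) and optional stopping, the expected time from $M$ until the stack is empty is at most $2^L\,\mathbb EV_M$. Markov's inequality gives the second claim. ∎

**Theorem 1.** *The ω-context-free property $\psi$ has no density:*
$$\liminf_n r_\psi(n)\le1-\tfrac1{640}<1-\tfrac1{1000}\le\limsup_n r_\psi(n).$$

*Proof.* Membership in $\psi$ does not depend on finite prefixes. Hence $1-r_\psi(n)=\frac1n\sum_{m\le n}f(m)$, where $f(m)=\Pr[v^\omega\notin\psi]$ for uniform $v\in\Sigma^m$. We let $L\to\infty$ and write $x=m/(2B)^L$.

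*Lengths with few non-models.* Suppose that $v$ contains both letters and $v^\omega\notin\psi$. Start the greedy stack after the first $10$. By Lemma 1 it is empty only finitely often, so some request is never popped. Whether a request is popped depends only on the tokens after it. By periodicity, we may therefore assume that the $10$ preceding this request starts at a position $p\in[0,m)$.

Put $M=\lceil m/10\rceil$. Then $jM\le p<(j+1)M$ for some $j\in\{0,\dots,9\}$. For each fixed $j$, the factor of length $m$ at position $jM$ is uniform. Extend it by fresh random letters, and feed the tokens after its first $10$ to the $L$-queue. By the law of large numbers, the first $2M$ of these tokens lie within the factor with high probability.

For the appropriate $j$, our request is among the first $M$ tokens. So either one of the first $2M$ tokens is a request of level greater than $L$, or the queue is nonempty throughout $[M,2M]$. Lemma 2 gives
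$$f(m)\le10\Big(\frac{8(2B)^L}{M}+2M\sum_{k>L}\lambda_k\Big)+o(1)\le\frac{800}{x}+\frac xB+o(1).$$
Take $n=2^{40}(2B)^L$. For $n/2000\le m\le n$, this bound is at most $10^{-5}+o(1)$. Thus $1-r_\psi(n)<1/1000$ for large $L$.

*Lengths with many non-models.* Let $\frac18\le x\le\frac14$. The word $10\,o_L$ has weight $w=(2B)^{-L}/16$, and two of its occurrences overlap in at most two letters. By Bonferroni's inequality, it occurs in $v^\omega$ with probability at least
$$mw-\binom m2\,4w^2\ge\frac x{16}-\frac{x^2}{128}.$$
A request of higher level requires the factor $0^{81(L+1)}$, which occurs with probability at most $x/(2B)$.

Suppose that $10\,o_L$ occurs, that no higher request occurs, and that $v^\omega\in\psi$. Then some $K$-factor of $v^\omega$ contains the token $o_L$. An innermost use of level $L$ in its derivation gives a factor $o_Lzg_L$ in which $z\in K$ has only requests of level less than $L$. The token $o_L$ recurs $m$ letters later, so this factor has length at most $m$. Take a union bound over its position and over $z$. By Lemma 1, and Lemma 2 for the $(L-1)$-queue, the probability of this case is at most
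$$m\lambda_L\nu_L\big(2^{1-L}m+8B^{L-1}\big)=\frac{x^2}8+\frac x{2B}.$$
Altogether,
$$f(m)\ge\frac x{16}-\frac{17x^2}{128}-\frac xB\ge\frac x{40}\ge\frac1{320}.$$
For $n=(2B)^L/4$, this covers at least half of all $m\le n$. Hence $1-r_\psi(n)\ge1/640$. ∎

### 3.2 Density of Non-critical Deterministic Properties

Fix a deterministic pushdown automaton. A *run from* a head $p=(q,Z)$ starts in state $q$ with only $Z$ on the stack. If it empties the stack, it is an *excursion*, and its *length* is the number of letters read. Let $T_p$ be this length on input $X$, with $T_p=\infty$ if the stack is never emptied.

The automaton is *non-critical* if $\Pr[t\le T_p<\infty]$ decreases exponentially in $t$ for every head $p$. By [5, Proposition 6 and Theorem 7], this holds whenever the expected number of moves from each head, conditioned on emptying the stack, is finite.

**Theorem 2.** *If a non-critical deterministic pushdown automaton accepts $\varphi$, then $r^\infty_\varphi$ exists and equals $\mu(\varphi)$.*

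*Proof.* Call $p$ *live* if $\Pr[T_p=\infty]>0$. Form a graph on the live heads, with an edge $p\to p'$ if some run from $p$ reaches the head $p'$. This relation is reflexive and transitive. Choose $J$ such that every edge is witnessed by at most $J$ letters. Choose $\delta>0$ with $\delta\le|\Sigma|^{-J}\Pr[T_{p'}=\infty]$ for all live $p'$.

*The run on $X$.* Almost surely every step has a live head. Whenever the current head is $p$ and $p\to p'$, the conditional probability of reaching a step with head $p'$ is at least $\delta$. By Lévy's zero-one law, almost surely some step has its head in a terminal SCC $C$. All later steps then have heads in $C$. By the same law, almost surely every head in $C$ occurs at infinitely many steps. We show that, with high probability, the run on $uv^\omega$ has the same set of heads at infinitely many steps.

*Excursions on the lasso are short.* Let $\ell=\lceil\log^2n\rceil$. Every suffix of $uv^\omega$ equals one that starts at one of the first $n$ positions. By a union bound, the following hold with high probability for all heads $p$ and all suffixes of $uv^\omega$.

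(i) The run from $p$ on the suffix is not an excursion of length in $[\ell,2\ell]$.

(ii) If $p$ is not live, this run is an excursion of length less than $\ell$.

An excursion consists of one move followed by at most two excursions. If its length exceeds $2\ell$, one of these has length at least $\ell$. By induction on the number of moves, (i) therefore excludes *all* excursions of length at least $\ell$.

This has three consequences for the run on $uv^\omega$. A configuration is a step unless its stack height is undercut before $\ell$ further letters are read. Consecutive steps are at most $\ell$ letters apart, since they are separated by one move and at most one excursion. Finally, by (ii), all steps have live heads.

*Every head of the component recurs.* Let $p,p'$ lie in the same terminal SCC, and divide a run from $p$ into trials. A trial starts at a live head and covers $J+\ell$ letters. It succeeds if, within its first $J$ letters, the run reaches a configuration with head $p'$ whose height is not undercut before $\ell$ further letters are read. The next trial starts at the first live head after the end of this one, provided the stack has not been emptied.

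On uniform input, each trial succeeds with conditional probability at least $\delta$. Since $n(1-\delta)^\ell\to0$, the following also holds with high probability, for all such $p,p'$ and all suffixes of $uv^\omega$.

(iii) If the first $\ell$ trials are completed within $\ell(J+2\ell)$ letters, then one of them succeeds.

Assume (i)–(iii), and start from a step with head $p$ in the run on $uv^\omega$. Consecutive trials are separated by at most $\ell$ letters, so some trial succeeds and yields a step with head $p'$. This applies to every step whose head is in the component. Hence, once a step enters a terminal SCC, exactly the heads of that SCC occur at infinitely many steps.

With high probability, the run on $X$ has a step in $C$ within its first $n-\ell$ letters. Since $X$ and $uv^\omega$ share their first $n$ letters, this is also a step of the run on $uv^\omega$. Thus, with high probability, both words are accepted or both are rejected. ∎

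## 4 Density of Visibly Pushdown Properties

Fix a deterministic stair-parity VPA for $\varphi$. Let $\kappa$ and $\rho$ be the probabilities that a letter is a call and a return, respectively. If both are zero, we redeclare all letters to be returns, which leaves the stack empty. The alphabet is *balanced* if $\kappa=\rho>0$.

Let $h(x)$ be the number of calls in $x$ minus the number of returns. A word is *well-matched* if $h$ is zero on it and nonnegative on its prefixes. Let $W$ be the set of well-matched words, and define two sets of *blocks*,
$$D=W\Sigma_r,\qquad U=W\Sigma_c.$$
Cutting after the unmatched returns and calls gives every finite word a unique factorization
$$d_1\cdots d_a\,e_1\cdots e_b\,z\qquad(d_i\in D,\ e_i\in U,\ z\in W).\tag{3}$$
The weight $\mathrm{wt}(D)=\rho\,\mathrm{wt}(W)$ is the probability that the random walk $h$ reaches $-1$. The gambler's ruin formula gives
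$$\mathrm{wt}(W)=1/\max(\kappa,\rho).\tag{4}$$
For $\rho=0$, this follows instead from $W=\Sigma_i^*$.

Write $q\cdot x$ for the state reached from $q$ with empty stack on $x$. Along a word in $D^*U^*$, the state can be computed block by block, because a $D$-block leaves the stack empty and a $U$-block does not inspect the stack below it. Define
$$P_\downarrow(q,q')=\mathrm{wt}\{d\in D:q\cdot d=q'\},\qquad P_\uparrow(q,q')=\mathrm{wt}\{e\in U:q\cdot e=q'\}.$$
By (4), $P_\downarrow$ is stochastic if $\rho\ge\kappa$, and $P_\uparrow$ is stochastic if $\kappa\ge\rho$. The following notions are used only for stochastic matrices.

Let $\Pi_\downarrow,\Pi_\uparrow$ be the limits of the averaged powers, as in Section 2. The *top color* of a terminal SCC $C$ is $\max\{\mathrm{col}(q\cdot z):q\in C,\ z\in W\}$, and $C$ is *accepting* if this color is even. Let $\alpha_\downarrow,\alpha_\uparrow$ be the indicator vectors of the unions of the accepting terminal SCCs.

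**Lemma 3.** *There is a nonempty sequence $y_\downarrow$ of $D$-blocks with the following property. Suppose that the block sequence of a word in $D^\omega$ contains $y_\downarrow$ infinitely often, and that the state at some block boundary lies in a terminal SCC $C$ of $P_\downarrow$. Then the word is accepted if and only if $C$ is accepting.*

*There is a sequence $y_\uparrow$ of $U$-blocks with the same property for $P_\uparrow$, words in $D^*U^\omega$, and boundaries followed only by $U$-blocks.*

*Proof.* In either case, the steps are exactly the configurations reached after well-matched prefixes of blocks. Once $C$ is entered, no step has a color above the top color of $C$.

Build $y$ by considering each state $q$ of each terminal SCC in turn. If $y'$ is the part built so far, then $q\cdot y'$ lies in the SCC of $q$. Append blocks that lead from there through a step with the top color. The final sequence produces the top color from every such $q$. ∎

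We next express the measure in terms of blocks, in the manner of [9,19]. Lemma 4 holds, with the corresponding weights, for every product measure with a fixed positive probability for each letter.

**Lemma 4.** *If $\rho\ge\kappa$, then $\mu(\varphi)=(\Pi_\downarrow\alpha_\downarrow)(q_0)$. If $\kappa>\rho$, then*
$$\mu(\varphi)=(1-\rho/\kappa)\sum_{a\ge0}(P_\downarrow^a\Pi_\uparrow\alpha_\uparrow)(q_0).$$

*Proof.* In the first case, $X$ is almost surely a sequence of independent $D$-blocks, and Lemma 3 applies.

In the second case, $X\in D^*U^\omega$ almost surely, and the probability of having no unmatched return is $1-\rho/\kappa$. So the $D$-blocks of $X$ are exactly $d_1,\dots,d_a$ and its first $U$-blocks are $e_1,\dots,e_j$ with probability $(1-\rho/\kappa)\,\mathrm{wt}(d_1\cdots d_ae_1\cdots e_j)$. The $U$-blocks are therefore independent of each other and of the $D$-blocks, and Lemma 3 applies again. ∎

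### 4.1 Convergence

In Lemmas 5–7 the alphabet is balanced. The difficult lassos are those with $h(v)>0$. Their words switch from $D$-blocks to $U$-blocks at the global minimum of $h$. The position of this minimum depends on the whole lasso and is correlated with the sign of $h(v)$. We control it by grouping together the words that differ only in where the switch occurs.

Fix a bijection between calls and returns. For a block $x$, let $\bar x$ be obtained by exchanging its last letter under this bijection. This operation exchanges $D$ and $U$ and preserves weights. The *flattening* of a word $w$ with factorization (3) is
$$w^\flat=d_1\cdots d_a\,\bar e_1\cdots\bar e_b\,z\in D^{a+b}W.$$

**Lemma 5.** *Let $w$ be uniform in $\Sigma^j$. Given the word $w^\flat$, say with $N$ blocks, the number of $D$-blocks of $w$ is uniform on $\{0,\dots,N\}$. For every set $G$ of words, $\Pr[w^\flat\in G]\le(j+1)\Pr[w\in G]$.*

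*Proof.* A word $x_1\cdots x_Nz\in D^NW$ has exactly $N+1\le j+1$ preimages, namely $x_1\cdots x_a\bar x_{a+1}\cdots\bar x_Nz$ for $0\le a\le N$. They are equally likely. ∎

If a prefix of $X$ lies in $D^NW$, its blocks are the first $N$ blocks of $X$, and the blocks of $X$ are independent. Lemma 5 therefore transfers failure probabilities from independent blocks to flattened words at the cost of a factor $n+1$. Put $t=\lceil n^{1/5}\rceil$.

**Lemma 6.** *With high probability, both of the following hold.*

1. *If $h(v)\le-t$, then $uv^\omega\in D^\omega$, and its block sequence contains $y_\downarrow$ infinitely often.*
2. *If $h(v)\ge t$, then $uv^\omega\in D^*U^\omega$, and its block sequence contains $y_\uparrow$ infinitely often.*

*Proof.* Among $n$ independent $D$-blocks, the probability that some $t-1$ consecutive blocks avoid a fixed sequence is at most $ne^{-\Omega(t)}$. By Lemma 5, with high probability every $t-1$ consecutive blocks of $v^\flat$ contain both $y_\downarrow$ and $y_\uparrow^\flat$.

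Factor $v$ as in (3). Reading $v$ changes the stack height from $s$ to $\max(s-a,0)+b$.

If $a-b\ge t$, every sufficiently late copy of $v$ starts at height $b$. In such a copy, the returns that end $d_{b+1},\dots,d_a$ are unmatched. Hence $d_{b+2},\dots,d_a$ are consecutive blocks of $uv^\omega$.

If $b-a\ge t$, each copy matches only the last $a$ pending calls of the preceding copy. The calls that end $e_1,\dots,e_{b-a}$ are never matched. Hence $e_2,\dots,e_{b-a}$ are consecutive blocks of $uv^\omega$ in every copy.

In both cases, at least $t-1$ consecutive blocks of $v$ recur forever. ∎

Fix $J\ge1$, and put $g=P_\uparrow^J\alpha_\uparrow$ and $\gamma=\Pi_\downarrow g$. For a sequence $x_1,\dots,x_N$ of $D$-blocks, let
$$q_i=q_0\cdot x_1\cdots x_i,\qquad F_i=\alpha_\uparrow(q_i\cdot\bar x_{i+1}\cdots\bar x_{i+J})\quad(0\le i\le N-J).$$
Thus $F_i=1$ means that a switch after block $i$ leads into an accepting terminal SCC of $P_\uparrow$ within $J$ blocks.

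**Lemma 7.** *With high probability, the blocks $x_1,\dots,x_N$ of $(uv)^\flat$ satisfy $N<t$ or*
$$\Big|\sum_{0\le i<A}\big(F_i-\gamma(q_i)\big)\Big|\le N^{2/3}\qquad\text{for all }0\le A\le N-J+1.$$

*Proof.* First take independent blocks. The variable $F_i$ depends on $x_1,\dots,x_{i+J}$ and has conditional mean $g(q_i)$ given $x_1,\dots,x_i$. Splitting the indices by their residue modulo $J$ writes $\sum_{i<A}(F_i-g(q_i))$ as a sum of $J$ martingales with bounded increments.

By (1), $g-\gamma=(I-P_\downarrow)y$ for a fixed vector $y$. Hence
$$\sum_{i<A}(g-\gamma)(q_i)=y(q_0)-y(q_A)+\sum_{i<A}\big(y(q_{i+1})-(P_\downarrow y)(q_i)\big).$$
This is a bounded term plus another martingale with bounded increments.

By Azuma's inequality, the claimed bound fails for given $A$ and $N\ge t$ with probability $e^{-\Omega(t^{1/3})}$. A union bound over $A,N\le n$ and Lemma 5 give a total failure probability of $O(n^3)e^{-\Omega(t^{1/3})}=o(1)$. ∎

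**Theorem 3.** *Every ω-visibly pushdown property $\varphi$ has a density. If the alphabet is not balanced, then $r^\infty_\varphi=\mu(\varphi)$. If it is balanced, then*
$$r^\infty_\varphi=\tfrac12(\Pi_\downarrow\alpha_\downarrow)(q_0)+\tfrac12(\Pi_\downarrow\Pi_\uparrow\alpha_\uparrow)(q_0).\tag{5}$$

*Proof.* An excursion of a VPA reads a word $x$ with $h(x)=-1$. If $\kappa\ne\rho$, Hoeffding's inequality shows that this is exponentially unlikely in $|x|$. The automaton is then non-critical, and Theorem 2 applies.

Let the alphabet be balanced. Since $t=o(\sqrt{|v|})$, the central limit theorem shows that each of the events
$$E_\downarrow=\{h(v)\le-t\},\qquad E_\uparrow=\{h(v)\ge t\}$$
has probability $\frac12+o(1)$. Both are independent of $u$.

Let $q(u)$ be the state after the $D$-blocks of $u$. These are also the first blocks of $X$, of $uv$ and of $uv^\omega$, and their number tends to infinity in probability. So with high probability $q(u)$ lies in a terminal SCC of $P_\downarrow$. The probability of each such SCC tends to the probability that the chain $P_\downarrow$ reaches it from $q_0$.

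*Descending loops.* Lemmas 3 and 6 give
$$\Pr[uv^\omega\in\varphi,\ E_\downarrow]\ge\Pr[\alpha_\downarrow(q(u))=1]\Pr[E_\downarrow]-o(1)=\tfrac12(\Pi_\downarrow\alpha_\downarrow)(q_0)+o(1).\tag{6}$$

*Ascending loops.* Fix $J$, and let $n$ be so large that $t\ge J$. Write $(uv)^\flat=x_1\cdots x_Nz$, and let $a$ be the number of $D$-blocks of $uv$.

On $E_\uparrow$, at least $h(v)\ge t$ pending calls of $uv$ are never matched in $uv^\omega$. The block sequence of $uv^\omega$ therefore begins with $x_1,\dots,x_a,\bar x_{a+1},\dots,\bar x_{a+t}$. By Lemmas 3 and 6,
$$\Pr[uv^\omega\in\varphi,\ E_\uparrow]\ge\mathbb E[F_a\mathbf 1_{E_\uparrow}]-o(1).$$

Now condition on $(uv)^\flat$. By Lemma 5, $a$ is uniform on $\{0,\dots,N\}$. Increasing $a$ by one turns a single call into a return, so $h(v)$ is a nonincreasing function of $a$. Hence $E_\uparrow=\{a<A\}$ for a number $A$ determined by $(uv)^\flat$. We have $A\le N-t+1$ if $N\ge t$, and $A=0$ otherwise. Consequently,
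$$\mathbb E\big[(F_a-\gamma(q_a))\mathbf 1_{E_\uparrow}\ \big|\ (uv)^\flat\big]=\frac1{N+1}\sum_{i<A}\big(F_i-\gamma(q_i)\big).$$
The absolute value of this expression is always at most 1, and by Lemma 7 it is at most $t^{-1/3}$ with high probability. We may thus replace $F_a$ by $\gamma(q_a)$ at a cost of $o(1)$.

The state $q_a$ is reached from $q(u)$ by $D$-blocks, and $\gamma$ is constant on the terminal SCCs of $P_\downarrow$. So $\gamma(q_a)=\gamma(q(u))$ with high probability. Since $\gamma=P_\downarrow\gamma$, we also have $\mathbb E\,\gamma(q(u))\to\gamma(q_0)$. Independence of $u$ and $E_\uparrow$ now gives
$$\Pr[uv^\omega\in\varphi,\ E_\uparrow]\ge\tfrac12(\Pi_\downarrow P_\uparrow^J\alpha_\uparrow)(q_0)-o(1).\tag{7}$$

Add (6) and (7), average over the splits, let $n\to\infty$, and then let $J\to\infty$. This shows that $\liminf r_\varphi(n)$ is at least the right-hand side of (5).

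Apply the same bound to the complement of $\varphi$. Complementation exchanges accepting and non-accepting terminal SCCs, so it replaces $\Pi_\downarrow\alpha_\downarrow$ by $\mathbf 1-\Pi_\downarrow\alpha_\downarrow$ and $\Pi_\uparrow\alpha_\uparrow$ by $\mathbf 1-\Pi_\uparrow\alpha_\uparrow$. The two lower bounds sum to 1, which proves (5). ∎

Formula (5) can be stated without reference to an automaton. Over a balanced alphabet and for $|\varepsilon|<1$, let $\mu_\varepsilon$ be the product measure that gives probability $(1+\varepsilon)/|\Sigma|$ to each call, $(1-\varepsilon)/|\Sigma|$ to each return, and $1/|\Sigma|$ to each internal letter.

**Theorem 4.** *For an ω-visibly pushdown property $\varphi$ over a balanced alphabet, both one-sided limits of $\mu_\varepsilon(\varphi)$ at $0$ exist. The left limit is $\mu(\varphi)$, and the mean of the two limits is $r^\infty_\varphi$.*

*Proof.* The bias multiplies the weight of a well-matched word with $j$ calls by $(1-\varepsilon^2)^j$. By dominated convergence, the biased matrices $P_{\downarrow,\varepsilon}$ and $P_{\uparrow,\varepsilon}$ tend to $P_\downarrow$ and $P_\uparrow$. Their zero entries and the vectors $\alpha_\downarrow,\alpha_\uparrow$ do not depend on $\varepsilon$. By Lemma 4, the left limit is $(\Pi_\downarrow\alpha_\downarrow)(q_0)=\mu(\varphi)$.

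For $\varepsilon>0$, write $P_{\downarrow,\varepsilon}=sR$, where $s=(1-\varepsilon)/(1+\varepsilon)$ and $R$ is stochastic. Put $g_\varepsilon=\Pi_{\uparrow,\varepsilon}\alpha_\uparrow$. By (1), $g_\varepsilon=\Pi_Rg_\varepsilon+(I-R)y_\varepsilon$, and by continuity $y_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. By Lemma 4, $\mu_\varepsilon(\varphi)$ is the $q_0$-entry of
$$(1-s)\sum_{a\ge0}s^aR^ag_\varepsilon=\Pi_Rg_\varepsilon+(1-s)\sum_{a\ge0}s^a(R^a-R^{a+1})y_\varepsilon.$$
Summation by parts bounds the last term by $2(1-s)\|y_\varepsilon\|_\infty$, which tends to 0. So the right limit is $(\Pi_\downarrow\Pi_\uparrow\alpha_\uparrow)(q_0)$, and (5) completes the proof. ∎

For example, take one call, one return and one internal letter.

- The property "the number of unmatched returns is finite and divisible by $j$" has measure 0. For $\varepsilon>0$, its measure is $(1-s)/(1-s^j)$ with $s$ as above, so its density is $1/(2j)$.
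- The property "an unmatched return occurs before any internal letter" has as its biased measure the least root of $3x=(1-\varepsilon)+(1+\varepsilon)x^2$. Its density is $(3-\sqrt5)/2$.

### 4.2 Computing the Density

Let $S(q,q')=\mathrm{wt}\{z\in W:q\cdot z=q'\}$. The entries of $P_\downarrow$ and $P_\uparrow$ are linear in those of $S$, with nonnegative rational coefficients. A nonempty well-matched word has a unique decomposition in $\Sigma_iW$ or $\Sigma_cW\Sigma_rW$. Therefore
$$S(q,q')=\mathbf 1[q=q']+\frac1{|\Sigma|}\sum_{a\in\Sigma_i}S(q\cdot a,q')+\frac1{|\Sigma|^2}\sum_{\substack{a\in\Sigma_c,\ b\in\Sigma_r\\ p\in Q}}S(q\cdot a,p)\,S(p_{q,a,b},q'),\tag{8}$$
where $p_{q,a,b}$ is the successor of $p$ on $b$ when the top symbol is the one pushed by $q$ on $a$. Iterating (8) from zero sums over decompositions of increasing depth, so $S$ is its least nonnegative solution.

**Theorem 5.** *Each of the problems $r^\infty_\varphi>0$ and $r^\infty_\varphi<1$ is P-complete for deterministic stair-parity VPAs and EXPTIME-complete for nondeterministic Büchi VPAs.*

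*Proof.* Iterating (8) over the Booleans finds the nonzero entries of $S$ in polynomial time. These determine the graphs of $P_\downarrow$ and $P_\uparrow$ and the vectors $\alpha_\downarrow,\alpha_\uparrow$. An entry $\Pi(q,q')$ is positive exactly when $q'$ lies in a terminal SCC reachable from $q$. By Lemma 4 and Theorem 3, positivity of the density thus reduces to graph reachability. Complementation handles $r^\infty_\varphi<1$, and determinization gives the EXPTIME bounds.

For the lower bounds, let $\#$ be a new internal letter. Emptiness of context-free grammars is P-hard. The bracketed derivation trees of a grammar, with its rules as calls, form a language $L$ accepted by a deterministic VPA that can be built in logarithmic space (cf. [14]). The property of having a prefix in $L\#$ has positive density exactly when $L\neq\emptyset$. Complementation gives hardness of the second problem.

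Universality of nondeterministic VPAs on finite words is EXPTIME-complete [2]. Given such an automaton for $L$, we build a Büchi VPA of polynomial size for $(L\#)^\omega$. It restarts the simulation after each $\#$. To hide old stack contents, it keeps a bit that says whether the simulated stack is empty. The bit is saved on calls, restored on matched returns, and reset on $\#$.

If $L$ is universal, every lasso with $\#$ in its loop is a model, so the density is 1. If some word $x$ is not in $L$, no model contains $\#x\#$, so the density is 0. Both problems are therefore EXPTIME-hard. ∎

Applied to finite automata, the last reduction shows that $r^\infty_\varphi>0$ is PSPACE-hard for nondeterministic Büchi automata. The polynomial bound stated for that problem in [11] can therefore hold only if P = PSPACE. None of our proofs depends on results of [11].

**Theorem 6.** *The density of an ω-visibly pushdown property is algebraic. It can be compared with a given rational number in polynomial space for deterministic stair-parity VPAs, and in exponential space for nondeterministic Büchi VPAs.*

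*Proof.* By (4), every row of $S$ sums to $1/\max(\kappa,\rho)$. Every nonnegative solution of (8) dominates $S$, so $S$ is the only nonnegative solution with these row sums.

For a stochastic matrix $P$, the vector $\Pi g$ is the unique $x$ such that $x=Px$ and $g=x+(I-P)y$ for some $y$. Existence follows from (1), and uniqueness from multiplying by $\Pi$. If $\kappa>\rho$, the row sums of $P_\downarrow$ are below 1, so $\sum_aP_\downarrow^ag$ is the unique solution of $x=g+P_\downarrow x$.

Together with Lemma 4 and Theorem 3, these conditions define $r^\infty_\varphi$ uniquely by an existential formula over the reals with rational coefficients. Hence it is algebraic. The formula can be built in polynomial time from a deterministic automaton, and the existential theory of the reals is in PSPACE [6]. Determinization gives the remaining bound. ∎

## 5 Discussion

The convergence theorem for ω-regular properties extends to all ω-visibly pushdown properties and to non-critical deterministic pushdown automata, and it fails for ω-context-free properties in general. Over a balanced alphabet, sampling lassos and sampling infinite words can give different answers. Theorem 4 identifies the difference as half of the jump of the measure at zero bias, so it is at most $\frac12$. The property "every call returns" attains this bound.

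We leave open whether every deterministic pushdown property has a density. The remaining automata are critical and not visibly pushdown. In them, different passes through the loop can perform different stack operations, so the factorization behind Lemma 5 is no longer determined by the input alone. We also do not know whether the bounds of Theorem 6 are optimal.
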